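# SHARP LAST-ITERATE RESIDUAL RATES FOR THREE ALTERNATING MINIMIZATION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating minimization (AM), its proximal linearized version (PALM), and the hybrid that linearizes only one block (HPALM) share the same $O(1/k)$ bound on the objective error for convex problems. We show that they behave in three different ways when the $k$th iterate is measured by its optimality residual, and we determine the worst-case exponent of each. It is $1/2$ for AM, already in the plane, and $1$ for HPALM. For PALM with step sizes $h/L_1$ and $h/L_2$, where $L_1,L_2$ are the block Lipschitz constants and $0<h<2$, it is exactly $\frac12+\frac{\sqrt{4-2h}}{4-h}$. Nevertheless, the residual of PALM is $o(1/k)$ on every finite-dimensional problem with a compact level set, without any error bound. The best constant in the corresponding $1/k$ estimate is doubly exponential in the dimension.

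**Keywords.** Alternating minimization, last iterate, optimality residual, little-o rate, lower bound.

**AMS subject classifications.** 90C25, 90C60, 65K05.

## 1. Introduction

Consider the convex problem

$$\min_{y\in\mathbb R^{N_1},\,z\in\mathbb R^{N_2}}\Phi(y,z)=f(y)+H(y,z)+g(z),\tag{1.1}$$

in which the coupling $H$ is smooth and the terms $f,g$ may be nonsmooth. Three methods update $y$ and $z$ in turn. AM minimizes exactly over each block, and its $O(1/k)$ objective rate is proved in [4]. PALM [6] takes a proximal gradient step in each block and has the same rate [10, 17]. Sun and Cheng [18] propose HPALM, which treats one block exactly and linearizes the other. They prove an $o(1/k)$ objective rate for all three methods under an error bound. Error bounds of this kind are now known to give linear convergence, at a speed that depends on the error bound constant [7, 21].

These rates do not distinguish the three methods. They also concern a quantity that cannot be evaluated without the optimal value. In practice an iterate is judged by how nearly it satisfies the optimality condition, that is, by the residual

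$$\operatorname{res}(x)=\operatorname{dist}(0,\partial\Phi(x)).$$

For the proximal gradient method, Davis and Yin [9] obtain a residual of order $o(1/k)$ at the last iterate. Their summable sequence technique, on which [18] is based, needs a monotone sequence, and the residuals of AM and PALM need not be monotone. The known descent estimates and the argument of [16] give $O(1/k)$ for the best of the first $k$ iterates, but only $O(1/\sqrt k)$ for the last one.

Several nearby questions have been studied. The authors in [11] give a gradient norm bound for smooth two-block coordinate descent, together with numerical worst-case estimates. Paper [5] contains a convex example on which the AM iterates do not converge. An $\Omega(1/\sqrt k)$ residual bound for ADMM appears in [8]. To our knowledge, the last-iterate residual rate has not been determined for AM or PALM.

We determine it in this paper. Let the linearized steps have sizes $h/L_1$ and $h/L_2$ with $0<h<2$, and put

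$$\alpha(h)=\frac12+\frac{\sqrt{4-2h}}{4-h}.\tag{1.2}$$

With the residual normalized by the diameter of the initial level set, the results are as follows.

| Scheme | Worst case over all dimensions | Worst case in a fixed dimension | Each single problem |
|---|---|---|---|
| AM | $\Theta(k^{-1/2})$ | $\Theta(k^{-1/2})$ | $o(k^{-1/2})$, not improvable |
| PALM | $k^{-\alpha(h)+o(1)}$ | $\Theta(1/k)$ | $o(1/k)$ |
| HPALM | $\Theta(1/k)$ | $\Theta(1/k)$ | $o(1/k)$ |

The exponent $\alpha(h)$ decreases from $1$ to $1/2$ on $(0,2)$. At the standard step size it equals $\frac12+\frac{\sqrt2}{3}\approx0.9714$. Thus HPALM has a strictly better dimension-free exponent than both of the methods it combines. The slow examples for PALM need only $O(\log\log k)$ variables, and this order is necessary.

The PALM row is the main contribution. Its upper bounds come from two general theorems that replace monotonicity of the residual. The HPALM row follows from a short reduction to the argument of [9].

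## 2. Assumptions and preliminaries

We write $x=(y,z)$ and $N=N_1+N_2$. All norms are Euclidean. The minimum of $\Phi$ is $\Phi^*$ and the solution set is $\chi^*$. For a convex function $J$, let $\operatorname{res}_J(x)=\operatorname{dist}(0,\partial J(x))$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $h$ and may change from line to line.

### 2.1. Mathematical preliminaries

Our examples are built by smooth convex interpolation. We include the proof because we use two further properties of the interpolant.

**Lemma 2.1** (See [3, 19]). *Let $(x_j,p_j,\varphi_j)$ be a bounded family in $\mathbb R^d\times\mathbb R^d\times\mathbb R$, and let $L>0$. Suppose that*

$$S_{ij}:=\varphi_i-\varphi_j-\langle p_j,x_i-x_j\rangle-\frac1{2L}\|p_i-p_j\|^2\ge0\quad\text{for all }i,j.\tag{2.1}$$

*Then there is a convex $U$ with $L$-Lipschitz gradient such that $U(x_j)=\varphi_j$, $\nabla U(x_j)=p_j$, and*

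$$U(x)\ge\inf_j\Big(\varphi_j-\frac{\|p_j\|^2}{2L}\Big)+\frac L2\operatorname{dist}^2\big(x,\operatorname{conv}\{x_j-p_j/L\}_j\big).\tag{2.2}$$

*If $\inf_{i\ne j}S_{ij}>0$ for a given $j$, then $U$ is a strictly convex quadratic near $x_j$.*

*Proof.* Put $q_j(x)=\varphi_j+\langle p_j,x-x_j\rangle+\frac L2\|x-x_j\|^2$ and $U=(\sup_jq_j^*)^*$. The supremum is $1/L$-strongly convex, so $\nabla U$ is $L$-Lipschitz. Direct calculation gives $q_j^*(p_j)-q_i^*(p_j)=S_{ij}$. Hence $q_j^*$ attains the supremum at $p_j$, which gives the prescribed value and gradient at $x_j$.

The right side of (2.2) is a continuous convex minorant of every $q_j$, and hence of $U$. Finally, the functions $q_j^*-q_i^*$ are affine with bounded slopes. Under the last hypothesis the supremum therefore equals $q_j^*$ near $p_j$, and so $U=q_j$ near $x_j$. ∎

**Lemma 2.2** (See [20]). *Let $K$ be a union of at most ten curves in the unit ball of a Hilbert space, each of length at most $\ell$, where $\ell\ge2$. For $0<\varepsilon<1$ there is a bounded linear map $P$ into $\mathbb R^d$, with $d=O(\varepsilon^{-2}\log\ell)$, such that*

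$$|\langle Pa,Pb\rangle-\langle a,b\rangle|\le\varepsilon\quad\text{for all }a,b\in K.$$

*Proof.* By compactness we may first project onto a finite-dimensional subspace, with arbitrarily small error. Let $T=(K+K)\cup(K-K)$, and let $P$ have independent $\mathcal N(0,1/d)$ entries. The matrix deviation inequality [20, Theorem 9.1.1] gives

$$\mathbb E\sup_{a\in T}\big|\|Pa\|-\|a\|\big|\le Cd^{-1/2}\,\mathbb E\sup_{a\in T}|\langle\zeta,a\rangle|,$$

where $\zeta$ is a standard Gaussian vector. For $\delta\le1$, the set $K$ is covered by $O(\ell/\delta)$ balls of radius $\delta$. Dudley's inequality [20, Theorem 8.1.3] therefore bounds the last expectation by $O(\sqrt{\log\ell})$. Polarization completes the proof. ∎

### 2.2. Assumptions and conditions

We use the following assumptions. They are those of [18] without the error bound, except that the conditions on $H$ are imposed on the whole space.

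**A.1:** The functions $f,g$ are closed, proper and convex. The function $H$ is convex and differentiable on $\mathbb R^N$.

**A.2:** The starting point $x^0$ lies in $\operatorname{dom}\Phi$, and $\{x:\Phi(x)\le\Phi(x^0)\}$ is compact. Its diameter is denoted by $R$.

**A.3:** The map $\nabla_yH(\cdot,z)$ is $L_1$-Lipschitz for every $z$, and $\nabla_zH(y,\cdot)$ is $L_2$-Lipschitz for every $y$.

Fix $h\in(0,2)$. In the variables $\sqrt{L_1/h}\,y$ and $\sqrt{L_2/h}\,z$, the step sizes $h/L_1$ and $h/L_2$ both become $1$, and

$$L_1=L_2=h.\tag{2.3}$$

We use these variables throughout, including in the definitions of $R$ and $\operatorname{res}$.

**Lemma 2.3** (Cf. [11, Lemma 2.2]). *For all $x,x'$ and either block $b\in\{y,z\}$,*

$$\frac1{2h}\|\nabla_bH(x')-\nabla_bH(x)\|^2\le H(x')-H(x)-\langle\nabla H(x),x'-x\rangle\le h\|x'-x\|^2.\tag{2.4}$$

*In particular, $\nabla H$ is $2h$-Lipschitz.*

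*Proof.* The function $H-\langle\nabla H(x),\cdot\rangle$ is minimized at $x$. A block gradient step of size $1/h$ from $x'$ gives the first inequality. For the second, write $x'$ as the midpoint of $x+2(y'-y,0)$ and $x+2(0,z'-z)$, and use convexity and the descent lemma in each block. ∎

### 2.3. Schemes

Write $x^{k+1/2}=(y^{k+1},z^k)$. The exact steps are

$$y^{k+1}\in\arg\min_y\Phi(y,z^k),\qquad z^{k+1}\in\arg\min_z\Phi(y^{k+1},z).\tag{2.5}$$

With $\operatorname{Prox}_J=(I+\partial J)^{-1}$, the linearized steps are

$$y^{k+1}=\operatorname{Prox}_f\big(y^k-\nabla_yH(x^k)\big),\qquad z^{k+1}=\operatorname{Prox}_g\big(z^k-\nabla_zH(x^{k+1/2})\big).\tag{2.6}$$

AM uses (2.5) and PALM uses (2.6). HPALM-I linearizes only the $y$-step, and HPALM-II linearizes only the $z$-step. We put

$$w_k=(u_k,v_k)=x^k-x^{k+1},\qquad D_k=\Phi(x^k)-\Phi(x^{k+1}),\qquad\Delta_k=\Phi(x^k)-\Phi^*,$$

$$a_k=\nabla_yH(x^{k+1/2})-\nabla_yH(x^k),\qquad b_k=\nabla_zH(x^{k+1})-\nabla_zH(x^{k+1/2}).$$

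A linearized $y$-step satisfies $u_k-\nabla_yH(x^k)\in\partial f(y^{k+1})$. Together with (2.4), this gives

$$\Phi(x^k)-\Phi(x^{k+1/2})\ge\|u_k\|^2+\langle a_k,u_k\rangle+\frac{\|a_k\|^2}{2h}\ge\Big(1-\frac h2\Big)\|u_k\|^2.\tag{2.7}$$

A linearized $z$-step satisfies the same estimate with $v_k$ and $b_k$.

The next lemma collects standard estimates; compare [4, 10, 13, 18].

**Lemma 2.4.** *Each scheme satisfies*

$$\operatorname{res}(x^{k+1})\le C\|w_k\|,\qquad\operatorname{res}(x^{k+1})^2\le CD_k.\tag{2.8}$$

*Moreover, $\Delta_k\le CR^2/k$ for $k\ge1$, and $\Delta_k=o(1/k)$.*

*Proof.* A linearized step of length $\ell$ leaves a partial subgradient of norm at most $(1+h)\ell$ in the updated block. It changes $\nabla H$ by at most $2h\ell$, and it decreases $\Phi$ by at least $(1-h/2)\ell^2$. An exact step leaves a zero partial subgradient. By (2.4), it decreases $\Phi$ by at least $\frac1{4h}$ times the squared change in $\nabla H$. The $z$-step affects the $y$-subgradient only through $\nabla_yH$. This proves (2.8).

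Convexity gives $\Delta_k\le\operatorname{res}(x^k)\operatorname{dist}(x^k,\chi^*)$. Hence $\Delta_1\le CR^2$ and

$$\Delta_{k+1}^2\le C\operatorname{dist}^2(x^{k+1},\chi^*)\,(\Delta_k-\Delta_{k+1}).$$

Induction yields $\Delta_k\le2CR^2/k$. By compactness, $d_k=\sup_{j>k}\operatorname{dist}(x^j,\chi^*)$ tends to zero. Summing the last display from $k$ to $2k-1$ gives $k\Delta_{2k}^2\le Cd_k^2\Delta_k$, so $\Delta_k=o(1/k)$. ∎

**Definition 2.1.** *For a scheme $\mathsf M$, let $E_{\mathsf M}(k,N)$ be the supremum of $\operatorname{res}(x^k)/R$ over all runs on problems with at most $N$ variables that satisfy A.1–A.3, (2.3) and $R>0$. Put $E_{\mathsf M}(k)=\sup_NE_{\mathsf M}(k,N)$.*

## 3. Main results

We begin with two theorems about general descent sequences. In both, $J$ is a closed proper convex function on $\mathbb R^N$, the points $x^k$ lie in $\operatorname{dom}J$, $w_k=x^k-x^{k+1}$, and $D_k=J(x^k)-J(x^{k+1})$. The first theorem limits the share of the total decrease that can occur in the last step.

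**Theorem 3.1.** *Let $\theta>0$, $0\le r<1$ and $M\ge0$. Suppose that for $0\le k<n$ there are vectors $p_k$ with*

$$J(x)\ge J(x^k)+\langle p_k,x-x^k\rangle-MD_k\quad\text{for all }x,\tag{3.1}$$

$$\|p_k\|^2+\|w_k\|^2-2r\langle p_k,w_k\rangle\le\theta D_k.\tag{3.2}$$

*If $0<s<\min\{1,2/(\theta+2r)\}$, then*

$$D_{n-1}\le Cn^{-s}\big(J(x^0)-J(x^n)\big),$$

*where $C$ depends only on $\theta,r,M,s$.*

*Proof.* We may assume that $x^n=0$ and $J(0)=0$. By (3.2),

$$(1-r)(\|p_k\|^2+\|w_k\|^2)\le\theta D_k.$$

Thus $D_k\ge0$ and $J_k:=J(x^k)\ge0$. For $\varepsilon\in(0,1/4)$, to be fixed at the end, put

$$t_k=\varepsilon^{-3}+n-k,\qquad\mu_k=t_k^{-s},\qquad S=\sum_{k<n}\mu_kD_k.$$

Then $\mu_k\le\mu_{k+1}\le(1+\varepsilon^3)\mu_k$ for $k<n$. For sequences of vectors, write $[a,b]=\sum_{k<n}\mu_k\langle a_k,b_k\rangle$ and $\|a\|_\mu^2=[a,a]$. We have $\|p\|_\mu^2+\|w\|_\mu^2=O(S)$. All implied constants below are independent of $\varepsilon$ and $n$.

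*Step 1: comparison with earlier iterates.* Starting from $\xi_0=x^0$ and $\Psi_0=J_0$, define

$$\xi_{k+1}=(1-\varepsilon)\xi_k+\varepsilon x^k,\qquad\Psi_{k+1}=(1-\varepsilon)\Psi_k+\varepsilon J_k.$$

Convexity gives $J(\xi_k)\le\Psi_k$. The quantities $\omega_k=\varepsilon(\xi_k-x^k)$ and $F_k=\varepsilon(\Psi_k-J_k)$ vanish at $k=0$ and satisfy

$$\omega_{k+1}=(1-\varepsilon)\omega_k+\varepsilon w_k,\qquad F_{k+1}=(1-\varepsilon)F_k+\varepsilon D_k.$$

By induction, $\|\omega_k\|^2\le\theta F_k/(1-r)$. Multiplying the second recursion by $\mu_{k+1}$ and summing, we get

$$(\varepsilon-\varepsilon^3)\sum_{k<n}\mu_kF_k+\mu_nF_n\le\varepsilon(1+\varepsilon^3)S.$$

Also, (3.1) at $x=\xi_k$ gives $\langle p_k,\omega_k\rangle\le F_k+\varepsilon MD_k$. Consequently,

$$\|\omega\|_\mu^2=O(S),\qquad\mu_n\|\omega_n\|^2=O(\varepsilon S),\qquad[p,\omega]\le S+O(\varepsilon S).\tag{3.3}$$

Put $\delta_k=w_k-\omega_k=(\omega_{k+1}-\omega_k)/\varepsilon$. Summation by parts gives

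$$2\varepsilon[\omega,\delta]+\varepsilon^2\|\delta\|_\mu^2=\sum_{k<n}\mu_k\big(\|\omega_{k+1}\|^2-\|\omega_k\|^2\big)\ge-\varepsilon^3\|\omega\|_\mu^2.$$

Hence $[\omega,\delta]\ge-O(\varepsilon S)$. For $q=\omega-r\delta$ we have the identity

$$\|p+q\|_\mu^2=\|p\|_\mu^2+\|w\|_\mu^2-2r[p,w]+2(1+r)\big([p,\omega]-[\omega,\delta]\big)-(1-r^2)\|\delta\|_\mu^2.$$

By (3.2) and (3.3), it follows that

$$\|p+q\|_\mu^2\le(\theta+2r+2)S+O(\varepsilon S).\tag{3.4}$$

*Step 2: a weighted Hardy inequality.* Put $X_k=\sum_{j=k}^{n-1}q_j$ and $m_k=X_k/t_k$. Since $2\langle X_k,q_k\rangle\ge\|X_k\|^2-\|X_{k+1}\|^2$ and $X_n=0$,

$$2[m,q]\ge\sum_{k<n}\big(t_k^{-1-s}-(t_k+1)^{-1-s}\big)\|X_k\|^2\ge\frac{1+s}{(1+\varepsilon^3)^3}\|m\|_\mu^2.$$

In particular $\|m\|_\mu^2=O(S)$. Therefore

$$[p,m]\le[p+q,m]-\frac{1+s}2\|m\|_\mu^2+O(\varepsilon S)\le\frac{\|p+q\|_\mu^2}{2(1+s)}+O(\varepsilon S).\tag{3.5}$$

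Since $q=w-(1+r)\delta$, we also have

$$\frac{x^k}{t_k}-m_k=\frac{(1+r)(\omega_n-\omega_k)}{\varepsilon t_k}.\tag{3.6}$$

By (3.3) and the bounds $t_k\ge\varepsilon^{-3}$ and $\sum_{k<n}t_k^{-2}\le\varepsilon^3$, this sequence has squared $\mu$-norm $O(\varepsilon^2S)$.

*Step 3: comparison with the last iterate.* Summation by parts gives

$$S\le\mu_0J_0+s\sum_{k<n}\mu_kJ_k/t_k.$$

Inequality (3.1) at $x=0$ gives $J_k\le\langle p_k,x^k\rangle+MD_k$. Using (3.4)–(3.6), we obtain

$$S\le\mu_0J_0+s[p,m]+O(\varepsilon S)\le\mu_0J_0+\Big(\frac{s(\theta+2r)+2s}{2+2s}+O(\varepsilon)\Big)S.$$

The fraction is less than $1$. Fixing $\varepsilon$ small enough gives $S\le Cn^{-s}J_0$. Since $S\ge(\varepsilon^{-3}+1)^{-s}D_{n-1}$, the proof is complete. ∎

The averages in Step 1 are a form of the Zames–Falb multipliers used in [14]. Comparison with the last iterate is familiar from the analysis of gradient norms in [12].

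The second theorem shows that in finite dimension the residual is monotone up to a constant factor. Its proof counts separated directions, in the spirit of the length estimates for descent curves in [15].

**Theorem 3.2.** *Let $K\ge1$. Suppose that $\|w_k\|^2\le KD_k$ and $\operatorname{res}_J(x^{k+1})^2\le KD_k$ for all $k$. Then*

$$\operatorname{res}_J(x^k)\le(2K)^{(1+4K)^N}\operatorname{res}_J(x^j)\qquad(1\le j\le k).$$

*Proof.* For $l\ge1$, let $p_l$ be the shortest subgradient at $x^l$ and let $\rho_l=\|p_l\|$. Convexity gives $D_l\le\rho_l\|w_l\|\le\rho_l\sqrt{KD_l}$. Together with the hypotheses, this yields

$$\rho_{l+1}\le K\rho_l,\qquad D_l\ge\rho_{l+1}\|w_l\|/K.\tag{3.7}$$

We may assume $\rho_k>0$, so that $\rho_j,\dots,\rho_k$ are all positive.

Put $k_0=k$. Let $k_{i+1}$ be the largest $l\in[j,k_i)$ with $\rho_l\le\rho_{k_i}/2$, as long as such an index exists. Let $k_n$ be the last index obtained. Maximality and (3.7) give $\rho_{k_i}\le2K\rho_{k_{i+1}}$ and $\rho_{k_n}\le2\rho_j$. Hence

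$$\rho_k\le(2K)^{n+1}\rho_j.$$

The construction also ensures that $\rho_l\ge\rho_{k_i}$ for all $l\in[k_i,k]$.

Take two selected indices $a<b$ and put $D=J(x^a)-J(x^b)$. Then $D\ge\rho_b^2/K>0$, so $x^a\ne x^b$. By (3.7), $D\ge\rho_a\|x^a-x^b\|/K$. Convexity and $\rho_b\ge2\rho_a$ now give

$$\Big\langle\frac{p_a}{\rho_a}-\frac{p_b}{\rho_b},\,x^a-x^b\Big\rangle\ge\frac D{\rho_a}-\frac D{\rho_b}\ge\frac{\|x^a-x^b\|}{2K}.$$

Thus the $n+1$ unit vectors $p_{k_i}/\rho_{k_i}$ are at mutual distance at least $1/(2K)$. Comparing volumes gives $n+1\le(1+4K)^N$. ∎

**Remark 3.1.** Both theorems apply to every method satisfying the conditions $D_k\ge a\|w_k\|^2$ and $\operatorname{res}_J(x^{k+1})\le b\|w_k\|$ of [2]. This includes PALM with any number of blocks. In Theorem 3.1 one uses $J/b$ with $r=0$, $\theta=2b/a$ and $M=1+b/a$, and obtains every $s<\min\{1,a/b\}$. The sharp exponent for two blocks requires the finer choice of $p_k$ in Section 3.2.

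### 3.1. AM scheme

**Theorem 3.3.**

1. *Both $E_{\rm AM}(k,2)$ and $E_{\rm AM}(k)$ are $\Theta(k^{-1/2})$.*
2. *On every problem, AM satisfies $\operatorname{res}(x^k)=o(k^{-1/2})$.*
3. *For every positive sequence $\varepsilon_k\to0$, there is a problem on $\mathbb R^2$ with $f=g=0$ on which $\operatorname{res}(x^k)\ge\varepsilon_kk^{-1/2}$ for infinitely many $k$. All block minimizers along this run are unique.*

The example is a slow staircase followed by two long steps, which end on a steep slope. Let $n\ge5$ be odd, and let $e_1,e_2$ be the coordinate vectors. For $0\le j\le n$, put

$$P_j=(\lceil j/2\rceil,\lfloor j/2\rfloor),\qquad\varphi_j=\frac{(2n-j)^2}{4n},\qquad p_j=\begin{cases}-(2-j/n)e_1,&j\text{ even},\\-(2-j/n)e_2,&j\text{ odd}.\end{cases}$$

Let $x_j=P_j$ for $j<n$, and let $x_n=P_n+ne_1$. Add two more triples:

$$(x_{n+1},p_{n+1},\varphi_{n+1})=\big(x_n+ne_2,\ \sqrt n\,e_1,\ 0\big),$$

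$$(x_{n+2},p_{n+2},\varphi_{n+2})=\big(x_{n+1}-\tfrac{\sqrt n}4e_1,\ 0,\ -\tfrac n8\big).$$

**Lemma 3.1.** *With $L=16$, these triples satisfy $S_{ij}>0$ for all $i\ne j$.*

*Proof.* Write $B_{ij}=\varphi_i-\varphi_j-\langle p_j,x_i-x_j\rangle$. First let $i,j\le n$. Replacing $P_n$ by $x_n$ does not decrease any $B_{ij}$. If $i-j$ is even, then

$$B_{ij}\ge\frac{(i-j)^2}{4n},\qquad\|p_i-p_j\|^2=\frac{(i-j)^2}{n^2}.$$

If $i-j$ is odd, then $B_{ij}\ge\frac12(2-j/n)\ge\frac12$ and $\|p_i-p_j\|^2\le8$. In both cases $S_{ij}>0$.

For $j\le n$, the affine function $\varphi_j+\langle p_j,\cdot-x_j\rangle$ is at most $n/4$ at $P_n$. It is therefore at most $n/4-(n-\sqrt n/4)\le-n/2$ at $x_{n+1}$ and $x_{n+2}$. The affine functions of the last two triples are nonpositive at $x_0,\dots,x_n$, where the prescribed values are at least $n/4$. Finally, $B_{n+1,n+2}=B_{n+2,n+1}=n/8$. So every remaining pair has $B_{ij}\ge n/8$, while $\|p_i-p_j\|^2\le(\sqrt n+2)^2<4n$. ∎

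*Proof of Theorem 3.3.* Lemma 2.4 gives $\operatorname{res}(x^{k+1})^2\le C\Delta_k$. This proves the upper bound in part 1, and part 2.

Let $U$ interpolate the triples above, and take $H=hU/16$ and $f=g=0$. Consecutive points differ alternately in $y$ and in $z$. At each new point, the derivative in the coordinate just changed vanishes. Since $U$ is strictly convex near that point, it is the unique block minimizer. Hence AM started at $x_0$ has $x^k=x_{2k}$ for $2k\le n+1$. At $k=(n+1)/2$ the residual is $h\sqrt n/16$, and (2.2) gives $R=O(n)$. This proves part 1.

For part 3 we nest copies of the example. Suppose we have a finite family with $S_{ij}>0$ for $i\ne j$, which describes an AM path ending, after a $y$-step, at a triple $(\bar x,0,\bar\varphi)$. Measure distances between triples by the largest of the three component distances. Choose a ball of radius $\rho\le1$ about the last triple, inside the ball chosen at the previous stage. Take it so small that the quantities (2.1) between any earlier triple and any triple in the ball, in either order, have a positive lower bound.

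For a new odd $n$ and $\tau=\rho/(10n)$, replace the last triple by

$$\big(\bar x+\tau(x_j-x_1),\ \tau p_j,\ \bar\varphi+\tau^2(\varphi_j-\varphi_1)\big),\qquad1\le j\le n+2.$$

These triples lie within $\rho/2$ of the center. Their mutual quantities (2.1) equal $\tau^2S_{ij}$. The enlarged family therefore has the same properties as before. It contains an iterate of index $k\ge n/2$ with gradient norm

$$\tau\sqrt n\ge\frac{\rho}{15\sqrt k}.$$

Since $\rho$ was fixed before $n$, we can make this exceed $16\varepsilon_k/(h\sqrt k)$ by taking $n$ large.

Continue indefinitely. The triples that are never replaced form a bounded family with $\inf_{i\ne j}S_{ij}>0$ for each $j$. Lemma 2.1 gives the required problem. ∎

### 3.2. PALM scheme

**Theorem 3.4.** *Let $0<h<2$ and let $\alpha=\alpha(h)$ be given by (1.2).*

1. *For every $\varepsilon>0$ there are constants $c_\varepsilon,C_\varepsilon>0$, depending only on $h$ and $\varepsilon$, such that for $k\ge16$,*

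$$c_\varepsilon k^{-\alpha-\varepsilon}\le E_{\rm PALM}(k,C_\varepsilon\log\log k)\le E_{\rm PALM}(k)\le C_\varepsilon k^{-\alpha+\varepsilon}.$$

   *The lower bound holds with $f=g=0$.*

2. *For $N\ge2$, we have $c/k\le E_{\rm PALM}(k,N)\le\exp(\exp(CN))/k$. On every problem, PALM satisfies $\operatorname{res}(x^k)=o(1/k)$.*
3. *For all large $N$, we have $\sup_kkE_{\rm PALM}(k,N)\ge\exp(\exp(cN))$.*

Throughout this subsection, put

$$r=\sqrt{1-h/2},\qquad\sigma=\frac{2r}{1+r^2}=2\alpha-1,\qquad Q(w,e)=\|w\|^2+2\langle e,w\rangle+\frac2h\|e\|^2.\tag{3.8}$$

The form $Q$ is positive definite because $h<2$. For the upper bound, we treat a long run of iterations as a single step of Theorem 3.1.

**Lemma 3.2.** *Let $j\ge0$ and $\ell\ge1$, and put $W=x^j-x^{j+\ell}$ and $D=\Phi(x^j)-\Phi(x^{j+\ell})$. There is a vector $P$ such that*

$$\ell\Phi(x)\ge\ell\Phi(x^j)+\langle P,x-x^j\rangle-C\ell D\quad\text{for all }x,\tag{3.9}$$

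$$Q(W,P-W)\le(1+C\ell^{-1/2})\,\ell D.\tag{3.10}$$

*Proof.* Sums are over $j\le k<j+\ell$. Put $e_k=(a_k,b_k)/2$. Adding (2.7) for the two blocks gives $D_k\ge Q(w_k,e_k)$. Hence

$$Q\Big(W,\sum e_k\Big)\le\ell D,\qquad\sum\|w_k\|\le C\sqrt{\ell D}.\tag{3.11}$$

Let $A_k$ be the sum of three affine functions:

- the average of the tangent planes of $H$ at $x^k$ and $x^{k+1/2}$;
- the minorant $f(y^{k+1})+\langle u_k-\nabla_yH(x^k),y-y^{k+1}\rangle$ of $f$;
- the minorant $g(z^{k+1})+\langle v_k-\nabla_zH(x^{k+1/2}),z-z^{k+1}\rangle$ of $g$.

Then $A_k\le\Phi$, and (2.4) gives $A_k(x^{k+1})\ge\Phi(x^{k+1})-h\|w_k\|^2$. The slope of $A_k$ is

$$\nabla A_k=w_k+e_k+\tfrac12\big(0,\ \nabla_zH(x^k)-\nabla_zH(x^{k+1})\big).\tag{3.12}$$

In particular $\|\nabla A_k\|\le C\|w_k\|$. By (3.11),

$$\sum A_k(x^j)\ge\ell\big(\Phi(x^j)-D\big)-C\Big(\sum\|w_k\|\Big)^2\ge\ell\Phi(x^j)-C\ell D.$$

Thus $P=\sum\nabla A_k$ satisfies (3.9).

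The last term of (3.12) telescopes, and we now bound its sum. Choose $i\in[j,j+\ell)$ with $D_i\le D/\ell$. By (2.8) there is $p\in\partial\Phi(x^{i+1})$ with $\|p\|\le C\sqrt{D/\ell}$. For $x\in\{x^j,x^{j+\ell}\}$, inequality (2.4), convexity of $f$ and $g$, and (3.11) give

$$\frac1{2h}\|\nabla_zH(x)-\nabla_zH(x^{i+1})\|^2\le\Phi(x)-\Phi(x^{i+1})-\langle p,x-x^{i+1}\rangle\le CD.$$

Therefore $\|P-W-\sum e_k\|\le C\sqrt D$. Since $\sqrt Q$ is a norm, (3.11) implies (3.10). ∎

**Lemma 3.3.** *For $0<s<\sigma$ there is $C_s$, depending only on $h$ and $s$, such that*

$$\operatorname{res}(x^k)^2\le C_sk^{-s}\big(\Phi(x^0)-\Phi(x^k)\big)\qquad(k\ge1).$$

*Proof.* With $P=rp$, expansion gives

$$Q(W,P-W)=\frac{r^2}{1-r^2}\big(\|p\|^2+\|W\|^2-2r\langle p,W\rangle\big).$$

By Lemma 3.2, any subsequence of iterates with spacing $\ell$ satisfies the hypotheses of Theorem 3.1 with

$$J=\frac{\ell\Phi}r,\qquad M=C,\qquad\theta=(1+C\ell^{-1/2})\frac{1-r^2}r.$$

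As $\ell\to\infty$, we have $2/(\theta+2r)\to\sigma$. Fix $\ell$ so that this ratio exceeds $s$.

For $k\ge\ell$, apply the theorem to the subsequence with $\lfloor k/\ell\rfloor$ steps that ends at $x^k$. The claim follows because $\operatorname{res}(x^k)^2\le C(\Phi(x^{k-\ell})-\Phi(x^k))$ by (2.8). For $k<\ell$, (2.8) is sufficient. ∎

In the lower bound, the iterates zigzag across a narrow valley around the diagonal $y=z$. The zigzag turns their mean direction of motion away from the negative gradient along the valley. This allows the gradient to grow as the method proceeds. The valley is described by two curves constructed in Appendix A.

**Lemma 3.4.** *Let $\sigma<s<1$ and $\nu=(1+s)/2$. For every $n\ge16$ there is a problem with $f=g=0$ and $O(\log\log n)$ variables on which PALM satisfies*

$$\operatorname{res}(x^n)\ge c,\qquad R\le Cn^\nu,\qquad\Delta_0\le Cn^s.$$

*Here and in the proof, constants depend only on $h$ and $s$.*

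*Proof.* Let $T\ge16$ be a large constant, to be fixed below. Take the curves $X,G$ of Proposition A.1 with $\Lambda=T+2n$. For $t\in[T,\Lambda]$, put

$$Z(t)=X(t)-X(t-1),\qquad Y(t)=X(t)-X(t-2)-G(t).$$

By (A.1), the $i$th derivatives of $G,Y,Z$ are $O(t^{\nu-1-i})$ for $i=0,1,2$. Moreover,

$$Z=X'+O(t^{\nu-2}),\qquad Y=2X'-G+O(t^{\nu-2}).$$

By (A.2), there are $h'\in(0,h)$ and $c_1>0$, independent of $T$ and $n$, such that for large $T$,

$$\langle Y(t),Z(t)\rangle-\|Y(t)\|^2/h'\ge c_1t^{s-1}.\tag{3.13}$$

Put $\eta=h-h'$. Define $\varphi$ by $\varphi(T)=0$ and

$$\varphi'=2\langle G,X'\rangle+\langle Y-G,Z'\rangle.$$

For $0\le j\le2n$, evaluate all curves at $t_j=\Lambda-j$ and set

$$x_j=\big(\sqrt\eta\,(2X-Z),\ (-1)^j\sqrt{h'}\,Z\big),\qquad p_j=\Big(\frac G{\sqrt\eta},\ \frac{(-1)^jY}{\sqrt{h'}}\Big),\qquad\varphi_j=\varphi(t_j).$$

*The interpolation inequalities.* We check (2.1) with $L=1$. Write $t=t_j$ and $t'=t_i$. With $B$ as in (A.3), substitution gives

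$$S_{ij}=2B(t',t)+\mathcal E+\begin{cases}0,&i-j\text{ even},\\2\langle Y(t),Z(t')-Y(t')/h'\rangle,&i-j\text{ odd},\end{cases}\tag{3.14}$$

where

$$\mathcal E=\int_t^{t'}\big\langle(Y-G)(\rho)-(Y-G)(t),Z'(\rho)\big\rangle\,d\rho-\frac{\|G(t')-G(t)\|^2}{2\eta}-\frac{\|Y(t')-Y(t)\|^2}{2h'}.$$

Put $q=|t'-t|/t$.

If $q\le1/2$, then $\mathcal E=O(t^{s-1}q^2)$. By (3.13), the extra term in the odd case is at least

$$t^{s-1}(2c_1-Cq)\ge-\frac{C^2}{8c_1}t^{s-1}q^2.$$

Hence (A.3) gives $S_{ij}\ge(2c_0t-C)t^{s-1}q^2$.

If $q>1/2$, then $B(t',t)\ge c_0T^s/4$. The remaining terms of (3.14) are $O(1)$, since $G,Y,Z$ and $\int_T^\Lambda\|Z'\|$ are bounded uniformly in $T$ and $n$.

We can thus fix $T$, independently of $n$, so that all $S_{ij}\ge0$.

*The PALM trajectory.* Let $U$ be the interpolant from Lemma 2.1, and put

$$H(y,z)=U\big(\sqrt\eta\,(y+z),\ \sqrt{h'}\,(y-z)\big).$$

This function is convex, and both block Lipschitz constants are at most $\eta+h'=h$. The point $x_j$ corresponds to

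$$(y,z)=\begin{cases}(X(t_j),\,X(t_j-1)),&j\text{ even},\\(X(t_j-1),\,X(t_j)),&j\text{ odd}.\end{cases}$$

At this point, $\nabla_yH=G+(-1)^jY$ and $\nabla_zH=G-(-1)^jY$. The block due for an update equals $X(t_j)$, and its partial gradient is $G+Y=X(t_j)-X(t_j-2)$. The update replaces it by $X(t_j-2)$, which gives the point with index $j+1$.

PALM therefore visits these points in order, and $x^n$ corresponds to $t=T$. By (3.13) and the bound on $Z$, we have $\operatorname{res}(x^n)\ge\|Y(T)\|\ge c$. Finally, $\|x_j\|=O(n^\nu)$, $\|p_j\|=O(1)$ and $|\varphi_j|=O(n^s)$. Inequality (2.2) gives the bounds on $R$ and $\Delta_0$. ∎

*Proof of Theorem 3.4.* Let $k\ge2$ and $j=\lfloor k/2\rfloor$. Apply Lemma 3.3 to the run started at $x^j$. By Lemma 2.4,

$$\operatorname{res}(x^k)^2\le C_s(k-j)^{-s}\Delta_j\le C_s'R^2k^{-1-s}\qquad(0<s<\sigma).$$

Since $\alpha=(1+\sigma)/2$, this estimate and Lemma 3.4 prove part 1.

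By (2.7) and (2.8), Theorem 3.2 applies with $K$ depending only on $h$. If $M_N$ denotes the factor in that theorem, then

$$(k-j)\operatorname{res}(x^k)^2\le M_N^2\sum_{i=j+1}^k\operatorname{res}(x^i)^2\le CM_N^2\Delta_j.$$

Lemma 2.4 now gives the upper bound and the little-o statement in part 2; the case $k=1$ is (2.8). For the lower bound, take

$$f=g=0,\qquad H(y,z)=\frac h2\Big(\frac{y^2}{4k}+z^2\Big),\qquad x^0=(1,0).\tag{3.15}$$

Then $R=2$ and $y^k=(1-h/(4k))^k\ge1/2$, so $\operatorname{res}(x^k)\ge h/(8k)$.

For part 3, use the lower bound of part 1 with $\varepsilon=(1-\alpha)/2$ and $k=\lfloor\exp(\exp(N/C_\varepsilon))\rfloor$. ∎

### 3.3. HPALM scheme

Here the exact step restores monotonicity, and the argument of [9] applies.

**Theorem 3.5.** *If $\mathsf M$ is HPALM-I or HPALM-II, then both $E_{\mathsf M}(k,2)$ and $E_{\mathsf M}(k)$ are $\Theta(1/k)$. On every problem, $\operatorname{res}(x^k)=o(1/k)$.*

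#### 3.3.1. HPALM-I

For $k\ge1$ we have $-\nabla_zH(x^k)\in\partial g(z^k)$. Put $d_k=\nabla_yH(x^k)-\nabla_yH(x^{k+1})$. Adding (2.4) in both directions and using monotonicity of $\partial g$, we get

$$\|d_k\|^2/h\le\langle\nabla H(x^k)-\nabla H(x^{k+1}),w_k\rangle\le\langle d_k,u_k\rangle.$$

Since $h<2$, this gives $\|u_k-d_k\|\le\|u_k\|$. The proximal map is nonexpansive, and $(u_k-d_k,0)\in\partial\Phi(x^{k+1})$. Hence

$$\|u_{k+1}\|\le\|u_k\|,\qquad\operatorname{res}(x^{k+1})\le\|u_k\|.$$

For $k\ge2$ and $j=\lfloor k/2\rfloor$, inequality (2.7) yields

$$(k-j)\operatorname{res}(x^k)^2\le\sum_{i=j}^{k-1}\|u_i\|^2\le C\Delta_j.\tag{3.16}$$

The upper bounds follow from Lemma 2.4. Example (3.15) gives the lower bound. ∎

#### 3.3.2. HPALM-II

The points $x^{k+1/2}$ are optimal in $y$. Applying the preceding argument to them, with the blocks exchanged, shows that $\|v_k\|$ is nonincreasing. The proof of Lemma 2.4 gives $\operatorname{res}(x^{k+1})\le C\|v_k\|$. Thus (3.16) holds with $v_i$ in place of $u_i$, up to a constant. Exchanging $y$ and $z$ in (3.15) gives the lower bound. ∎

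## 4. Conclusion

The dimension-free last-iterate residual exponents of AM, PALM and HPALM are $1/2$, $\alpha(h)$ and $1$. By this measure, linearizing exactly one block is better than linearizing both or neither. PALM recovers the rate $o(1/k)$ in every fixed dimension, while AM does not recover it even in the plane.

For AM, and for PALM with $h\le1$, the slowdown requires a nonquadratic coupling (Proposition A.2). We have not determined the factor $k^{o(1)}$ in the PALM rate, or the exact exponent for unequal relative step sizes or more than two blocks.

## Appendix A.

**Proposition A.1.** *Let $\sigma<s<1$ and $\nu=(1+s)/2$. There are $c_0,C_0>0$, depending only on $h$ and $s$, with the following property. For every $\Lambda\ge16$ there are smooth curves $X,G:[1,\Lambda]\to\mathbb R^d$, with $d\le C_0\log\log\Lambda$, such that for all $t,t'\in[1,\Lambda]$,*

$$\|X^{(i)}(t)\|\le C_0t^{\nu-i}\ \ (0\le i\le3),\qquad\|G^{(i)}(t)\|\le C_0t^{\nu-1-i}\ \ (0\le i\le2),\tag{A.1}$$

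$$h\langle2X'(t)-G(t),X'(t)\rangle-\|2X'(t)-G(t)\|^2\ge c_0t^{s-1},\tag{A.2}$$

$$B(t',t):=\int_t^{t'}\langle G(\rho)-G(t),X'(\rho)\rangle\,d\rho\ge c_0t^s\min\Big\{\frac{(t'-t)^2}{t^2},1\Big\}.\tag{A.3}$$

*Proof.* We first work in $L^2(\mathbb R,m)$, where $dm=(1-s)e^{-(1-s)u}du$. Let $a,b$ be smooth compactly supported functions with $a\ge0$, $0\le b\le1$, and $b=1$ on the support of $a$. For $\kappa>0$, put

$$X(t)=t\,a(\cdot-\log t),\qquad G(t)=\kappa\,b(\cdot-\log t).$$

Translation by $\log t$ multiplies inner products by $t^{s-1}$, so bounds of the form (A.1) hold for derivatives of every order. Since $G(\rho)=\kappa$ on the supports of $X(\rho)$ and $X'(\rho)$,

$$B(t',t)=\int\big(\kappa-G(t)\big)X(t')\,dm\ge0.\tag{A.4}$$

The angle between $G(t)$ and $X'(t)$ equals the angle between $b$ and $a-a'$. Consider the limiting profiles

$$a_*(u)=(1-e^{-su})\mathbf 1_{u\ge0},\qquad b_*(u)=\mathbf 1_{u\ge0}.$$

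Then $a_*-a_*'=(1-(1+s)e^{-su})\mathbf 1_{u\ge0}$. The integrals of $1$, $e^{-su}$ and $e^{-2su}$ over $[0,\infty)$ with respect to $m$ are $1$, $1-s$ and $(1-s)/(1+s)$. Hence

$$\|b_*\|=1,\qquad\langle b_*,a_*-a_*'\rangle=s^2,\qquad\|a_*-a_*'\|=s.$$

The cosine of the limiting angle is thus $s>\sigma$. By truncation and mollification, we can choose admissible $a,b$ for which $(a,a',b)$ is arbitrarily close to $(a_*,a_*',b_*)$ in $L^2(m)$. Fix a choice whose cosine $s'$ exceeds $\sigma$, and choose $\kappa$ so that $\|G\|=2r\|X'\|$. By (3.8), the left side of (A.2) equals

$$2(1+r^2)\langle G,X'\rangle-4r^2\|X'\|^2-\|G\|^2=4r(1+r^2)(s'-\sigma)\|X'\|^2.\tag{A.5}$$

This is a positive multiple of $t^{s-1}$.

It remains to reduce the dimension and to make (A.4) strict. The seven normalized curves $t^{i-\nu}X^{(i)}(t)$, $0\le i\le3$, and $t^{i+1-\nu}G^{(i)}(t)$, $0\le i\le2$, are bounded and have length $O(\log\Lambda)$. After scaling by a constant, Lemma 2.2 gives a linear map $P$ into dimension $O(\varepsilon^{-2}\log\log\Lambda)$ that changes their inner products by at most $\varepsilon$. Replace the curves by

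$$\big(PX(t),\ \beta t^\nu\big),\qquad\big(PG(t),\ -\beta t^{\nu-1}\big),\qquad\text{where }\beta^2=\frac{2\varepsilon}{\nu(1-\nu)}.$$

The bounds (A.1) persist. The left side of (A.2) changes by $O(\varepsilon)t^{s-1}$, so (A.2) follows from (A.5) once $\varepsilon$ is a small enough constant.

Finally,

$$B(t',t)=\int_t^{t'}\!\!\int_t^\rho\langle G'(\tau),X'(\rho)\rangle\,d\tau\,d\rho.$$

For either order of $t$ and $t'$, this is an integral over a triangle with positive sign. The map $P$ lowers the integrand by at most $\varepsilon\tau^{\nu-2}\rho^{\nu-1}$, and the added coordinate raises it by twice that amount. By (A.4), the new curves satisfy

$$B(t',t)\ge\varepsilon t^s\int_1^{t'/t}\!\!\int_1^\rho\tau^{\nu-2}\rho^{\nu-1}\,d\tau\,d\rho.$$

The last integral is comparable to $(t'/t-1)^2$ near $t'/t=1$, and it increases as $t'/t$ moves away from $1$. This proves (A.3). ∎

The last statement uses the nonexpansiveness of alternating proximal steps with a quadratic coupling; compare [1].

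**Proposition A.2.** *If $H$ is quadratic, then AM, and PALM with $h\le1$, satisfy $\operatorname{res}(x^k)\le CR/k$ in every dimension.*

*Proof.* Let $A_{ij}$ be the blocks of the Hessian of $H$. Put $\Gamma_i=A_{ii}$ for AM and $\Gamma_i=I$ for PALM, so that $\Gamma_i\succeq A_{ii}$. Write $\|u\|_A^2=\langle u,Au\rangle$. Monotonicity of $\partial f$ at $y^{k+1}$ and $y^{k+2}$ gives

$$\|u_{k+1}\|_{\Gamma_1}^2\le\langle(\Gamma_1-A_{11})u_k-A_{12}v_k,\,u_{k+1}\rangle.$$

Positive semidefiniteness of the Hessian, and the same argument for $g$, then give

$$\|u_{k+1}\|_{\Gamma_1}^2\le\|u_k\|_{\Gamma_1-A_{11}}^2+\|v_k\|_{A_{22}}^2,\qquad\|v_{k+1}\|_{\Gamma_2}^2\le\|v_k\|_{\Gamma_2-A_{22}}^2+\|u_{k+1}\|_{A_{11}}^2.$$

Thus $V_k=\|u_k\|_{\Gamma_1-A_{11}}^2+\|v_k\|_{\Gamma_2}^2$ is nonincreasing. The decrease in each block gives $V_k\le CD_k$. The optimality conditions show that

$$\big((\Gamma_1-A_{11})u_k-A_{12}v_k,\ (\Gamma_2-A_{22})v_k\big)\in\partial\Phi(x^{k+1}),$$

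so $\operatorname{res}(x^{k+1})^2\le CV_k$. We conclude as in (3.16). ∎
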